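\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\graph}{graph}

\title{A non-maximal graphical limit from a logarithmic spiral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Wachsmuth: on every infinite-dimensional real Hilbert space there is a Lipschitz continuous, maximally monotone operator whose difference quotients at the origin converge graphically to the single point $(0,0)$. The operator is given by one formula, and the proof needs one scalar derivative and the Riemann--Lebesgue lemma.
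\end{abstract}

\noindent\textbf{Keywords:} maximal monotonicity, graphical convergence, proto-derivative, logarithmic spiral

\noindent\textbf{MSC:} 47H05, 49J52, 49J53

\section{Introduction}
We give a simpler proof that a non-empty graphical limit of maximally monotone operators on an infinite-dimensional Hilbert space need not be maximal, even if these operators are the difference quotients of a single Lipschitz map. The result is due to Wachsmuth \cite[Theorem~2]{W} and answers a question from \cite[Remark~6]{AR}. Non-empty limits do remain maximal in finite dimensions and under Mosco convergence, see \cite[Theorem~3.5]{GL}, and under bounded Hausdorff convergence, see \cite{PRT,AAR}. The paper \cite{AAR} also contains a counterexample; we have seen only its abstract, so we compare our proof with that of \cite{W}.

From \cite{W} we keep the idea of perturbing the identity by a function of the norm, and of playing weak against strong convergence. There, the perturbation is assembled from dyadic bump functions, and most of the work goes into estimating it by directional derivatives and a mean value inequality. We use instead the function $s\mapsto\norm{x}^{1+is}$ in $L^2(0,1;\mathbb C)$. Rescaling only changes its phase, so no decomposition into scales is needed. Both ingredients are classical: the spiral $t\mapsto t^{1+i}$ is a standard Lipschitz curve without a one-sided derivative at $0$, and oscillating exponentials are a standard weakly null family.

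For operators $A_\tau$, $\tau>0$, the outer (inner) limit of the graphs consists of those points which, for some (every) sequence $\tau_k\to0$, are strong limits of points $(x_k,y_k)\in\graph(A_{\tau_k})$. If the two sets agree, they define the graphical limit. The proto-derivative of $A$ at $x$ relative to $\xi\in A(x)$ is the graphical limit of $\tau^{-1}(A(x+\tau\,\cdot)-\xi)$.

\section{A graphical limit consisting of one point}
Let $H$ be an infinite-dimensional real Hilbert space, for instance $\ell^2$. With the inner product $\operatorname{Re}\int_0^1 f\bar g\,ds$, the space $L^2(0,1;\mathbb C)$ is a separable real Hilbert space, so we may identify it with a closed subspace of $H$. We define $u\colon[0,\infty)\to H$ by $u(0):=0$ and
\[
	u(t)(s):=t^{is}=e^{is\ln t}\qquad\text{for } t>0,\ s\in(0,1).
\]

\begin{lemma}\label{lem:spiral}
The vectors $u(t)$, $t>0$, have norm $1$ and converge weakly to $0$ as $t\searrow0$. The curve $t\mapsto t\,u(t)$ is $\sqrt2$-Lipschitz on $[0,\infty)$.
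\end{lemma}
\begin{proof}
We have $\abs{t^{is}}=1$. The weak convergence is the Riemann--Lebesgue lemma: for integrable $g$, $\int_0^1 g(s)e^{i\lambda s}\,ds\to0$ as $\abs\lambda\to\infty$. Finally, $\abs{\frac{d}{dt}t^{1+is}}=\abs{1+is}\le\sqrt2$, so the Lipschitz bound holds for each $s$, and hence in $L^2$.
\end{proof}

Fix $\alpha\in\mathbb R$ with $0<\abs\alpha\le1/\sqrt2$. For $x\in H$ and $\tau>0$ we set
\[
	B(x):=x+\alpha\norm x\,u(\norm x),
	\qquad
	B_\tau(x):=\tau^{-1}B(\tau x)=x+\alpha\norm x\,u(\tau\norm x).
\]
By Lemma~\ref{lem:spiral}, $B-\Id$ is nonexpansive, and so is its rescaling $B_\tau-\Id$. Thus every $B_\tau$, including $B=B_1$, is $2$-Lipschitz and, by the Cauchy--Schwarz inequality, monotone. Maximality follows from continuity in the usual way: if $\langle y-B_\tau(z),x-z\rangle\ge0$ for all $z$, then taking $z=x-\varepsilon h$ and $\varepsilon\searrow0$ gives $\langle y-B_\tau(x),h\rangle\ge0$ for all $h$, that is, $y=B_\tau(x)$.

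\begin{theorem}\label{thm:main}
As $\tau\searrow0$, the maximally monotone operators $B_\tau$ defined above converge graphically to the operator $Z$ with $\graph(Z)=\{(0,0)\}$. In particular, so does the sequence $m\,B(\cdot/m)$ as $m\to\infty$.
\end{theorem}
\begin{proof}
The point $(0,0)$ lies in every graph. Conversely, let $\tau_k\to0$, $x_k\to x$ and $y_k:=B_{\tau_k}(x_k)\to y$. The vectors
\[
	y_k-x_k=\alpha\norm{x_k}\,u(\tau_k\norm{x_k})
\]
converge weakly to $0$ by Lemma~\ref{lem:spiral}, so $y=x$. Hence $\abs\alpha\norm{x_k}=\norm{y_k-x_k}\to0$, and $x=y=0$.
\end{proof}

Since $B(0)=0$ and $\Id$ is a proper monotone extension of $Z$, we obtain the following.

\begin{corollary}
The Lipschitz continuous, maximally monotone operator $B$ has the proto-derivative $Z$ at $0$ relative to $0$, and $Z$ is not maximally monotone.
\end{corollary}

This completes the counterexample. Nothing below is needed for it.

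\begin{remark}
The proof of Theorem~\ref{thm:main} also covers the particular operator on $\ell^2$ used in \cite{W}. It corresponds to $u(t)=t^{-1}\sum_{n\ge1}f_n(t)e_n$, where $f_n$ is continuous, equals $2^{-n}$ on $[2^{-n},2^{-n+1}]$, vanishes outside $[2^{-n-1},2^{-n+2}]$, and is affine on the two intervals in between.

For $0<t\le1$, at most three coordinates of $u(t)$ are non-zero, all lie in $[0,1]$, and one is at least $1/2$. Each fixed coordinate vanishes for small $t$. Thus $1/2\le\norm{u(t)}\le\sqrt3$, and $u(t)$ tends weakly to $0$. On each interval $[2^j,2^{j+1}]$ the curve $t\,u(t)$ is affine, with at most one coordinate of slope $2$, at most one of slope $-1/2$, and all others constant. Hence it is $\sqrt{17}/2$-Lipschitz. Our argument therefore applies for $0<\abs\alpha\le2/\sqrt{17}$, its last step becoming $\abs\alpha\norm{x_k}\le2\norm{y_k-x_k}$ for large $k$. The value $\alpha=0$ gives $B=\Id$ and has to be excluded in \cite{W} as well.
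\end{remark}

\section{Consequences for resolvents}
For completeness, we also prove the second result of \cite{W}. The argument is the standard correspondence between graphical convergence and convergence of resolvents, cf.\ \cite{A}, and we claim no novelty for it. We use Minty's theorem \cite[Theorem~21.1]{BC}: a monotone operator $A$ on a real Hilbert space is maximal if and only if $\Id+A$ is surjective. In that case $J_A:=(\Id+A)^{-1}$ is defined everywhere and, by monotonicity, is single-valued and nonexpansive.

\begin{theorem}
Let $A$ be maximally monotone on a real Hilbert space $H$, let $y\in H$, and put $x:=J_A(y)$. Then $A$ has a maximally monotone proto-derivative at $x$ relative to $y-x$ if and only if
\[
	R_\tau(h):=\tau^{-1}\bigl(J_A(y+\tau h)-J_A(y)\bigr)
\]
converges strongly as $\tau\searrow0$ for every $h\in H$.
\end{theorem}
\begin{proof}
The operators $A_\tau:=\tau^{-1}(A(x+\tau\,\cdot)-(y-x))$ are monotone, and $w\in A_\tau(v)$ is equivalent to $v=R_\tau(v+w)$. Since every $R_\tau$ is nonexpansive, we get for each sequence $\tau_k\to0$ that
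\begin{equation}\label{eq:res}
	(v,w)\text{ is a limit of points of }\graph(A_{\tau_k})
	\quad\Longleftrightarrow\quad
	R_{\tau_k}(v+w)\to v.
\end{equation}
Suppose that the proto-derivative $D$ exists and is maximally monotone. By Minty's theorem, every $h$ can be written as $v+w$ with $w\in D(v)$, and \eqref{eq:res} gives $R_\tau(h)\to v$.

Conversely, suppose that $R_\tau\to R$ pointwise. By \eqref{eq:res}, the inner and outer limits both equal $\{(R(h),h-R(h)) : h\in H\}$. The operator $D$ with this graph is monotone, being a graphical limit of monotone operators, and $\Id+D$ is surjective. Hence $D$ is maximal.
\end{proof}

For the operator $B$ of Section~2, Theorem~\ref{thm:main} and \eqref{eq:res} show that the quotients $\tau^{-1}J_B(\tau h)$ have no strong cluster point as $\tau\searrow0$ unless $h=0$. So $J_B$ has no directional derivative at the origin in any non-zero direction, although $B$ is proto-differentiable there.

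\end{document}
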